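# The Vapnik–Chervonenkis Dimension of Multithreshold Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A multithreshold linear classifier cuts $\mathbb R^d$ with $k$ parallel hyperplanes and labels the resulting slabs alternately. How many points such a model can fit has been an open question since the 1980s. We prove that as $k\to\infty$, uniformly in $d\ge2$, its VC dimension is asymptotic to the solution $N>2k$ of
$$N\big(\ln 2-H(k/N)\big)=d\ln k,$$
where $H$ is the binary entropy.

The transition at this value is all or nothing. Slightly above it, every dataset admits only an exponentially small fraction of the labelings. Slightly below it, if $d$ is also large, every bounded dataset is shattered with high probability after a small random perturbation.

We also find next order terms in both limiting cases. In high dimension the VC dimension is $d(\log_2k+\log_2\log_2k+O(1))$. In low dimension the capacity for random labels is $2k+(2+o(1))\sqrt{(d-1)k\ln k}$.

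## 1 Introduction

For the classifier $\operatorname{sign}(v^Tx-b)$ on $\mathbb R^d$, two numbers are known exactly. Its *VC dimension*, the largest size of a set on which all labelings can be realized, is $d+1$. Its *capacity*, the largest size of a set on which at least half of them can be realized, is $2(d+1)$ [1].

A *$k$-threshold linear classifier* is a map
$$x\mapsto\varphi(v^Tx),$$
where $v\in\mathbb R^d$ and $\varphi:\mathbb R\to\{-1,+1\}$ is a right-continuous step function with at most $k$ jumps. Czarnecki and Tabor [2] based their Multithreshold Entropy Linear Classifier on this family. They pointed out that even its VC dimension was unknown.

**Problem.** *Determine the VC dimension $V(d,k)$ of $k$-threshold linear classifiers on $\mathbb R^d$.*

We solve this problem asymptotically. Put
$$H(f)=-f\ln f-(1-f)\ln(1-f),\qquad I(f)=\ln2-H(f).$$
The function $N\mapsto N\,I(k/N)$ increases from $0$ to $\infty$ on $[2k,\infty)$. For $k\ge2$ let $N_*=N_*(d,k)$ be the solution in this interval of
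$$N_*\,I(k/N_*)=d\ln k. \tag{1}$$

**Main result.** *As $k\to\infty$, uniformly in $d\geq 2$,*
$$V(d,k)=(1+o(1))\,N_*(d,k).$$

Thus $V\sim2k$ when $d\ln k=o(k)$, and $V\sim d\log_2k$ when $k=o(d\ln k)$. Between these cases the weights and the thresholds reinforce each other. For example, if $d\log_2k=k$, then $V/k$ tends to $4.40\ldots$, whereas the two limiting formulas add up to $3k$.

Equation (1) has a simple meaning. One projection realizes a fraction of about $e^{-NI(k/N)}$ of all labelings, and about $k^d$ projections can be told apart. Therefore (1) marks the point at which there are just enough of them to cover $\{\pm1\}^N$. The difficulty is to show that they do cover it, although they all come from one linear family and the labeling may be chosen after the data is seen.

Besides the formula for $V$, we obtain the following:

- above $(1+\varepsilon)N_*$ almost no labeling is realizable, on any dataset (Theorem 3.1);
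- for large $d$ and $k$, below $(1-\varepsilon)N_*$ all labelings are realizable on Gaussian data, and on any bounded data with a small amount of noise (Theorem 4.1);
- the capacity and the VC dimension are asymptotically equal, so the factor two known for a single threshold disappears (Corollary 4.1);
- for $d\ge k\ln k$ the VC dimension is determined up to $O(d)$ (Theorem 5.1);
- for $d=o(k/\ln k)$ the second term of the capacity is determined with its exact constant (Theorem 5.2).

The paper is arranged as follows. After discussing related work we prove the upper bound and treat the plane. Section 4 contains the main argument, the matching lower bound. We then study the two limiting cases and the consequences for generalization.

## 2 Related work

Takiyama [3] proposed the value $2(d+k-1)$ for the capacity, in analogy with Cover's theorem [1]. Olafsson and Abu-Mostafa [4] corrected this estimate. They bounded the number of realizable labelings from both sides and showed that it depends on the configuration of the points. Further counts are due to Ngom, Stojmenović and Žunić [5] and to Anthony [6], who also derived generalization bounds [7]. The exact VC dimension is listed as open in [2], with reference to [8].

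Our upper bound is a combination of the counts of [4] and [6], and the new result is that this combination is attained. The elementary lower bounds are $k+1$ (points on a line) and $d\lfloor\log_2(k+1)\rfloor$ (binary digits read along each axis). We know of no earlier lower bound that matches $N_*$ outside the case $k=o(d\ln k)$. For comparison, unions of $k$ arbitrary halfspaces have VC dimension $\Theta(dk\log k)$ when $d\ge4$ [9].

Exceptional projections of Gaussian data are studied in projection pursuit. The closest work is that of Montanari and Zhou [10], who use the second moment method when $N/d$ is fixed. Their results concern weak limits of the projected sample, which do not record the order of individual points.

Several of our tools are classical:

- Frieze [11] strengthened a weak second moment bound by concentration, and Rogers [12] built coverings from random translates.
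- Lemma 4.3 is a crude form of Kashin's theorem [13], proved here for matrices with nonzero mean.
- Proposition 3.2 uses Walecki's zigzag paths.
- Lemma 5.1 adapts single-track codes [14] and the minimal block rule of [15].
- The sampling step in Theorem 5.2 is the $\varepsilon$-net argument of [16].

## 3 Number of thresholds

### 3.1 Sign changes

A dataset is an $N\times d$ matrix $X$ with distinct rows $x_i$, and a labeling is a vector $y\in\{\pm1\}^N$. If $z\in\mathbb R^N$ has distinct coordinates, let $\operatorname{alt}(z,y)$ be the number of sign changes of $y$ when the indices are sorted by $z$. Put
$$\kappa(X,y)=\min\{\operatorname{alt}(Xv,y):\ Xv\text{ has distinct coordinates}\}.$$
Then $y$ is realizable with $k$ thresholds if and only if $\kappa(X,y)\le k$. Indeed, the thresholds can be moved off the projected points, after which ties are removed by perturbing $v$.

Deleting a letter from a word does not increase its number of sign changes, and inserting one adds at most two. Hence changing one coordinate of $z$ or $y$ changes $\operatorname{alt}$ by at most two. Together with a perturbation of $v$, the same observation gives the following lemma.

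**Lemma 3.1.** *If $z$ has distinct coordinates and $Xv$ agrees with $z$ outside a set $J$ of indices, then $\kappa(X,y)\le\operatorname{alt}(z,y)+2|J|$.*

### 3.2 Counting the labelings

Recall that $M\ge p$ hyperplanes cut $\mathbb R^p$ into at most $(eM/p)^p$ regions. If they pass through the origin, there are at most $2\sum_{i<p}\binom{M-1}i$ regions [1].

**Proposition 3.1** (essentially [4, 6])**.** *The number of labelings of $N$ points realizable with $k$ thresholds is at most*
$$2\,(eN^2/d)^d\,e^{NH(k/N)}\quad\text{if }N\ge\max(2k,d), \tag{2}$$
*and at most*
$$2\,\big(eNk/(d+k)\big)^{d+k}\quad\text{if }Nk\ge d+k. \tag{3}$$

*Proof.* The order of the projections is determined by the position of $v$ relative to the hyperplanes $v^T(x_i-x_j)=0$. Each order gives $2\sum_{j\le k}\binom{N-1}j\le2e^{NH(k/N)}$ labelings. This proves (2).

Up to a global sign, the labeling is also determined by the position of $(v,t_1,\dots,t_k)$ relative to the $Nk$ hyperplanes $v^Tx_i=t_j$. This proves (3). ∎

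Since $I\le\ln2$ and $I(1/4)>1/8$, we have
$$\max(2k,\,d\log_2k)\le N_*\le\max(4k,\,8d\ln k). \tag{4}$$

**Theorem 3.1.** *For every $\varepsilon>0$ there are $c>0$ and $k_0$ with the following property. If $k\ge k_0$ and $N\ge(1+\varepsilon)N_*(d,k)$, then at most $e^{-cN}2^N$ labelings of any $N$ points in $\mathbb R^d$ are realizable with $k$ thresholds.*

*Proof.* By (4), $d/N\le1/\log_2k$. Thus $d\ln(eN/d)$ and $d\ln\ln k$ are $o(N)$ as $k\to\infty$, uniformly in $d$. If $d\le k\ln k$, then
$$d\ln(eN^2/d)=d\ln k+d+2d\ln(N/d)+d\ln(d/k)\le d\ln k+o(N).$$
If $d>k\ln k$, then
$$(d+k)\ln\frac{eNk}{d+k}\le d\ln k+d+2d\ln(eN/d)=d\ln k+o(N).$$
By (2) in the first case and (3) in the second, the realizable fraction is at most
$$\exp\big(-NI(k/N)+d\ln k+o(N)\big).$$
Finally, (1) gives $d\ln k\le NI(k/N)/(1+\varepsilon)$, and $I(k/N)\ge I(1/(2+2\varepsilon))>0$. ∎

### 3.3 Data in the plane

On the line the VC dimension is $k+1$. One more dimension almost doubles it.

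**Proposition 3.2.** *For $d\ge2$ we have $V(d,k)\ge2k+1$.*

*Proof.* Let $N=2k+1$ and take the points of the unit circle at angles $2\pi j/N$. For $r=0,\dots,N-1$ project them on the direction at angle $(r+\frac12)\pi/N$. In units of $\pi/N$, their angular distances from this direction are $\frac12,\frac32,\dots,N-\frac12$, on alternating sides. Hence $i\ne j$ are neighbours in the projection exactly when $i+j\equiv r$ or $r+1\pmod N$.

Each pair is therefore adjacent in exactly two of the $N$ projections. If the classes have sizes $a$ and $b$, the mean number of sign changes is $2ab/N\le N/2<k+1$. ∎

## 4 Theory: shattering of perturbed data

We consider data $X=X^0+\sigma G$, where $X^0$ is an arbitrary matrix with entries in $[-1,1]$. Throughout, $G$ denotes a matrix and $g$ a vector with independent standard normal entries.

We divide the $d$ coordinates into three groups. The largest group finds a good projection with a probability that may be small, but is $e^{-o(N)}$. A tiny group supplies independent translations, which turn this into an almost correct projection for all labelings at once. The last group corrects the remaining errors when there are no thresholds to spare.

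### 4.1 Preliminaries

Fix $0<\alpha\le1/400$ and assume $\sigma\ge k^{-\alpha}$. We put
$$L=k^\alpha,\qquad R=L^2,\qquad h=L^3/k,\qquad T=\lceil L^{16}\rceil,\qquad s=Th.$$
After rescaling, $X=X^0+G$ with $|X^0_{ij}|\le L$. In this section "with high probability" (w.h.p.) and $o(\cdot)$ refer to $\min(d,k)\to\infty$, uniformly in $X^0$.

We use four standard facts.

- **McDiarmid's inequality [17].** Suppose that a function $F$ of $N$ independent variables changes by at most $c$ when one variable is changed. Then each of the events $\pm(F-\mathbb EF)\ge t$ has probability at most $\exp(-2t^2/(c^2N))$.
- **Šidák's lemma [18].** The centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.
- **Operator norm.** For $G$ of size $N\times n$, we have $\mathbb P(\|G\|>\sqrt N+\sqrt n+t)\le e^{-t^2/2}$.
- **Small balls.** Bounding the density by its maximum gives, for every $z\in\mathbb R^n$,
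$$\mathbb P(\|z+g\|_2\le t\sqrt n)\le(\sqrt e\,t)^n. \tag{5}$$

We call the intervals $[jh,(j+1)h)$, $j\in\mathbb Z$, *bins*, and products of $N$ bins *cubes*. A *weight* is a Borel function $W:\mathbb R^N\to[0,\infty)$ whose average over every cube is $1$. Noise at scale $s$ makes a weight nearly constant on the exponential scale.

**Lemma 4.1.** *For every weight $W$, every $z\in\mathbb R^N$ and every $t\ge s$,*
$$e^{-2N/T}\le\mathbb E\,W(z+tg)\le e^{N/T}.$$

*Proof.* Let $p_i$ be the density of $\mathcal N(z_i,t^2)$. Let $p_i^+$ and $p_i^-$ be equal on each bin to its supremum and infimum there. The total variation of $p_i$ is less than $1/t$, so
$$1-h/t\le\int p_i^-\le\int p_i^+\le1+h/t. \tag{6}$$
The products $\prod_ip_i^\pm$ are constant on cubes. Therefore $\int W\prod_ip_i^\pm=\prod_i\int p_i^\pm$. It remains to note that $h/t\le1/T\le1/2$. ∎

The next lemma says that, on the exponential scale, balanced classes are the least likely to give few sign changes.

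**Lemma 4.2.** *For every $\delta>0$ there is $n_0$ such that the following holds for all $f\in(0,\frac12]$. A uniformly random permutation of any word in $\{\pm1\}^n$ has at most $fn+n_0$ sign changes with probability at least $e^{-n(I(f)+\delta)}$.*

*Proof.* The claim is trivial for $n\le n_0$ and for constant words. Otherwise let the two letters occur $a=pn$ and $n-a$ times, where $0<p\le\frac12$. Put $\beta=\min(f/2,\,p(1-p))$ and $j=\lceil\beta n\rceil\le a$.

Consider the words that begin with the first letter and have $j$ runs of each letter. They have $2j-1\le fn+1$ sign changes. By Stirling's formula their total probability is
$$\binom{a-1}{j-1}\binom{n-a-1}{j-1}\Big/\binom na=e^{-n\Phi(p,\beta)+O(\ln n)},$$
with an absolute implied constant, where
$$\Phi(p,\beta)=H(p)-pH\Big(\frac\beta p\Big)-(1-p)H\Big(\frac\beta{1-p}\Big).$$
It suffices to show that $\Phi(p,\beta)\le I(f)$.

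If $\beta=p(1-p)$, then $\Phi=0$. Otherwise $\beta=f/2<p(1-p)$, and
$$\frac{\partial\Phi}{\partial p}=\ln\frac{(1-p)^2(p-\beta)}{p^2(1-p-\beta)}.$$
The numerator exceeds the denominator by $(1-2p)(p(1-p)-\beta)$. This stays nonnegative as $p$ grows to $\frac12$. Hence $\Phi(p,\beta)\le\Phi(\frac12,\frac f2)=I(f)$. ∎

### 4.2 Approximate covering

We now show that a random subspace passes close to the supports of exponentially many weights simultaneously.

**Proposition 4.1.** *Let $\sqrt k\le m\le N\le m^2$. Let $A=A^0+G$ be an $N\times m$ matrix, where the rows of $A^0$ have norm at most $2L\sqrt m$. Let $c_\tau=c_\tau^0+g_\tau$, $\tau=1,\dots,T$, be further independent columns with $\|c^0_\tau\|_\infty\le L$. Fix a family of at most $2^N$ weights, all bounded by*
$$B=k^{(1-20\alpha)m}.$$
*Then w.h.p., for every $W$ in the family, there is a vector $u$ in the span of the columns of $A$ and the $c_\tau$ such that:*

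*(i) $u$ agrees with some point of $\{W>0\}$ outside a set $J$ of at most $4N/\sqrt T$ indices;*

*(ii) $\sum_{i:\,|u_i|>2R}u_i^2\le h^2N/T$.*

*Proof.* Fix $W$ and $\tau$. Let $v\sim\mathcal N(0,\mathrm{Id}_m/m)$, and let $b$ have the distribution of $sc_\tau$. We take $v$, $b$ and $A$ independent and define
$$Z(b)=\mathbb E_v\big[W(Av+b)\,\mathbf 1\{\|Av\|_\infty\le R\}\big],\qquad Q(A)=\mathbb E_b\big(\mathbb E_vW(Av+b)\big)^2 .$$

*Step 1: the first moment.* W.h.p. all rows of $A$ have norm at most $3L\sqrt m$. For such $A$, each coordinate of $Av$ exceeds $R$ in absolute value with probability at most $2e^{-L^2/18}\le1/T$. By Šidák's lemma, $\mathbb P_v(\|Av\|_\infty\le R)\ge e^{-2N/T}$. Lemma 4.1, applied to the average over $b$, now gives
$$\mathbb E_bZ\ge e^{-4N/T}. \tag{7}$$

*Step 2: the second moment.* Clearly $\mathbb E_bZ^2\le Q(A)$. We need a bound on $Q$ that survives a union over $2^N$ weights, so we estimate its $T$-th moment. With independent copies $v_j,v_j'$ of $v$ and $b_j$ of $b$,
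$$\mathbb E_AQ^T=\mathbb E\prod_{j=1}^TW(Av_j+b_j)\,W(Av_j'+b_j).$$

Let $\Pi$ be the orthogonal projection onto the span of all the $v_j$ and $v_j'$ except $v_T'$, and put $\rho=\|v_T'-\Pi v_T'\|_2$. Condition on all the vectors $v_j,v_j',b_j$ and on $G\Pi$. This fixes every factor but the last, while $Av_T'+b_T$ is distributed as a fixed vector plus $\rho g$. By Lemma 4.1 the last factor has conditional mean at most
$$e^{N/T}+B\,\mathbf 1\{\rho<s\}.$$

Now average over $v_T'$, on which the other factors do not depend. The variable $m\rho^2$ is chi-squared with at least $m-2T$ degrees of freedom. Since $T=o(m)$ and $s\le2k^{-1+19\alpha}$, inequality (5) gives
$$\mathbb P(\rho<s)\le(3s)^{m-2T}\le1/B$$
for large $k$. So the last factor can be replaced by $2e^{N/T}$.

After this, $b_T$ occurs only in $W(Av_T+b_T)$, whose mean over $b_T$ is at most $e^{N/T}$. Repeating both operations for $j=T-1,\dots,1$, we obtain
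$$\mathbb E_AQ^T\le(2e^{2N/T})^T\le e^{3N}.$$
By Markov's inequality, $\mathbb P(Q>e^{4N/T})\le e^{-N}$. There are at most $T2^N=o(e^N)$ pairs $(W,\tau)$. Thus, by (7) and the Cauchy–Schwarz inequality, w.h.p. the matrix $A$ satisfies
$$\mathbb P_b(Z>0)\ge\frac{(\mathbb E_bZ)^2}{Q(A)}\ge e^{-12N/T}\quad\text{for all }(W,\tau). \tag{8}$$

*Step 3: translations.* Fix such an $A$. Let $F(b)$ be the least number of coordinates of $b$ that must be changed to reach $\{Z>0\}$. By (8) and McDiarmid's inequality for the lower tail, $\mathbb EF\le N\sqrt{6/T}$. The upper tail then gives
$$\mathbb P(F>4N/\sqrt T)\le e^{-N/T}.$$

For a given $W$, the $T$ independent vectors $sc_\tau$ therefore all fail with probability at most $e^{-N}$. So w.h.p. every $W$ has an index $\tau$ and a vector $b'$ with $Z(b')>0$ that differs from $sc_\tau$ in at most $4N/\sqrt T$ coordinates. Choose $v$ with $\|Av\|_\infty\le R$ and $W(Av+b')>0$. Then $u=Av+sc_\tau$ satisfies (i).

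*Step 4: large coordinates.* Since $sL\le1$, we have $|u_i|\le R+1+s|g_{\tau i}|$. If $|u_i|>2R$, then $s|g_{\tau i}|\ge|u_i|/3\ge1$, and so $u_i^2\le9(sg_{\tau i})^4$. Moreover,
$$\mathbb E\sum_{\tau,i}9(sg_{\tau i})^4=27h^2T^6\cdot\frac{h^2N}T,\qquad h^2T^6\to0.$$
By Markov's inequality, w.h.p. (ii) holds for all these vectors $u$ at once. ∎

### 4.3 Error correction

By Lemma 3.1 each misplaced point can be repaired with two additional thresholds. When $k$ is much smaller than $N$ this is too expensive. We then use spare coordinates to spread the error evenly over all points.

**Lemma 4.3.** *Let $\max(\sqrt k,N/L)\le n\le N$, and let $D=D^0+G$ be an $N\times n$ matrix with $\|D^0\|\le2L\sqrt N$. Then w.h.p. for every $r\in\mathbb R^N$ there is $w\in\mathbb R^n$ with*
$$\|r-Dw\|_\infty\le30L^3\|r\|_2/\sqrt N.$$

*Proof.* W.h.p. $\|D\|\le(2L+3)\sqrt N\le L^2\sqrt n$. Put $q=\lfloor n/L\rfloor\ge N/(2L^2)$. The unit vectors of $\mathbb R^N$ with at most $q$ nonzero coordinates have a $1/(20L^2)$-net of size at most
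$$(eN/q)^q(60L^2)^q=e^{o(n)}.$$
By (5), a given point $p$ of the net has $\|D^Tp\|_2\le\sqrt n/10$ with probability at most $6^{-n}$. So w.h.p. $\|D^Tp\|_2\ge\sqrt n\,\|p\|_2/20$ for every $p$ with at most $q$ nonzero coordinates.

Now let $D^Tp=0$. Write $p=p'+p''$, where $p'$ keeps the $q$ coordinates of largest absolute value. Then $\|p''\|_2\le\|p\|_1/\sqrt q$. From $D^Tp'=-D^Tp''$ we get $\|p'\|_2\le20L^2\|p''\|_2$. Hence
$$\|p\|_2\le21L^2\|p\|_1/\sqrt q\le30L^3\|p\|_1/\sqrt N.$$
The claim follows from the duality
$$\min_w\|r-Dw\|_\infty=\max\{r^Tp:\ D^Tp=0,\ \|p\|_1\le1\}.\qquad∎$$

### 4.4 Shattering

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ there is $k_0$ with the following property. Let $d,k\ge k_0$, $N\le(1-\varepsilon)N_*(d,k)$ and $\sigma\ge k^{-\varepsilon/400}$. Then for arbitrary $x^0_1,\dots,x^0_N\in[-1,1]^d$, the independently perturbed points $x_i^0+\sigma g_i$ are shattered by $k$-threshold linear classifiers with probability at least $1-\varepsilon$.*

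*Proof.* We may add points so that $N=\lfloor(1-\varepsilon)N_*\rfloor$. Put $\alpha=\varepsilon/400$ and $f=k/N_*$, and rescale as in Section 4.1. Choose $\eta\in(0,\frac14)$, depending only on $\varepsilon$, so small that
$$(1-\varepsilon)\ln\frac1{1/2-2\eta}\le\Big(1-\frac\varepsilon2\Big)I(\eta). \tag{9}$$

*Case 1: $f>\frac12-\frac\varepsilon4$.* Here $k/N\ge f/(1-\varepsilon)\ge\frac12+\frac\varepsilon4$, and $k=O(N)$. We show that projections on the coordinate axes suffice.

Fix $y$ and a column $z$ of $X$. By (6), each $z_i$ can be generated independently so that, with probability at least $1-h$, it is uniform in a randomly chosen bin. Call the remaining coordinates exceptional.

Given the exceptional set and the chosen bins, the other coordinates are in uniformly random order within each bin. A bin holding $a$ and $b$ of them from the two classes contributes $2ab/(a+b)\le(a+b)/2$ sign changes on average. The expected number of coordinates outside $[-R,R]$ is $o(N)$. So the expected number of occupied bins is at most $2R/h+o(N)=o(N)$. Each occupied bin adds at most one more sign change, and each exceptional coordinate at most two. Thus
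$$\mathbb E\operatorname{alt}(z,y)\le N/2+o(N).$$

By McDiarmid's inequality, $\mathbb P(\operatorname{alt}(z,y)>k)\le e^{-\varepsilon^2N/128}$. For $d\ge128/\varepsilon^2$ all columns fail with probability at most $e^{-N}$. A union bound over $y$ ends this case.

*Splitting the coordinates.* From now on $f\le\frac12-\frac\varepsilon4$. By (1), $N=\Theta(d\ln k)$ and $d=\Omega(k/\ln k)$, with constants depending on $\varepsilon$. Put
$$n=\lfloor\varepsilon d/4\rfloor,\qquad m=d-T-n\ge(1-\varepsilon/3)d.$$

Let $c_1,\dots,c_T$ be the first $T$ columns of $X$. Express the remaining block in the basis of right singular vectors of the corresponding block of $X^0$, with singular values in decreasing order. This changes neither the column space nor the distribution of the noise. Call the first $m$ of the new columns $A$ and the last $n$ columns $D$.

The rows of $A^0$ have norm at most $L\sqrt d\le2L\sqrt m$. The squared singular values sum to at most $L^2Nd$, so $\|D^0\|^2\le L^2Nd/m\le2L^2N$. Hence Lemma 4.3 applies to $D$. Since $(1-20\alpha)m\ge(1-\varepsilon/2)d$, Proposition 4.1 applies to any family $(W_y)_y$ with
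$$W_y\le k^{(1-\varepsilon/2)d}. \tag{10}$$

*Case 2: $\eta\le f\le\frac12-\frac\varepsilon4$.* Take $n_0$ from Lemma 4.2 with $\delta=\frac\varepsilon2I(\frac12-\frac\varepsilon4)\le\frac\varepsilon2I(f)$. Let $E_y$ be the set of vectors $z$ with distinct coordinates such that a bin containing $\ell$ coordinates always contains at most $f\ell+n_0$ sign changes of $y$.

For a uniform point of a cube, the orders in different bins are independent and uniform. So $E_y$ occupies a fraction at least $e^{-N(I(f)+\delta)}$ of every cube. On each cube, define $W_y$ as the indicator of $E_y$ divided by the fraction it occupies. This is a weight, and it satisfies (10) because
$$N(I(f)+\delta)\le(1-\varepsilon)(1+\varepsilon/2)\,d\ln k.$$

Proposition 4.1 gives, w.h.p. for all $y$, a vector $u=Xv$ that agrees with some $z\in E_y$ outside $J$. Since $N\le k/\eta$, we have $|J|=o(k)$. By (ii), at most $N/T$ coordinates of $u$ lie outside $[-2R,2R]$. So $z$ occupies at most
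$$4R/h+2+N/T+|J|=o(k)$$
bins. Lemma 3.1 now yields
$$\kappa(X,y)\le fN+(n_0+1)\,o(k)+2|J|\le(1-\varepsilon)k+o(k)\le k.$$

*Case 3: $f<\eta$.* Let $\varphi$ equal $+1$ on the left half of every bin and $-1$ on the right half. Let $U_\pm$ be the set of points where $\varphi=\pm1$ that lie at distance at least $\eta h$ from all jumps. Then
$$W_y(z)=(1/2-2\eta)^{-N}\prod_i\mathbf 1\{z_i\in U_{y_i}\}$$
is a weight. Since $N\le(1-\varepsilon)d\ln k/I(\eta)$, inequality (9) implies (10).

Take $u$ and $J$ from Proposition 4.1. Let $u_i^*$ be a point of $U_{y_i}\cap[-3R,3R]$ nearest to $u_i$. If $|u_i|\le2R$, then $|u_i^*-u_i|$ is zero for $i\notin J$ and at most $h$ for $i\in J$. If $|u_i|>2R$, it is at most $2|u_i|$. Thus
$$\|u^*-u\|_2^2\le4h^2N/\sqrt T+4h^2N/T\le8h^2N/L^8.$$
By Lemma 4.3 there is $w$ with
$$\|u^*-u-Dw\|_\infty\le90h/L<\eta h.$$

The vector $u+Dw$ has the form $Xv$. Its coordinates lie in $[-4R,4R]$, and $\varphi$ assigns them exactly the labels $y$. On this interval $\varphi$ has at most $16R/h+1=16k/L+1\le k$ jumps, and the other jumps can be discarded. ∎

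We can now prove the main result.

**Corollary 4.1.** *As $k\to\infty$, uniformly in $d\ge2$, both $V(d,k)$ and the capacity are $(1+o(1))N_*(d,k)$.*

*Proof.* The capacity is at least $V$, and Theorem 3.1 bounds it from above. Fix $\varepsilon$. For $d\ge k_0$ the lower bound on $V$ follows from Theorem 4.1. For $2\le d<k_0$ we have $I(k/N_*)\le k_0\ln k/(2k)\to0$. Hence $N_*\sim2k$, and Proposition 3.2 applies. ∎

## 5 Limiting cases

### 5.1 High dimension

When $d$ is large, each coordinate axis can store more than $\log_2k$ labels, because the points on the axis can reuse the same thresholds in different roles.

**Lemma 5.1.** *For every large $n$ there is a step function $\psi:\mathbb R\to\{\pm1\}$ with $O(2^n/n)$ jumps such that $(\psi(t+1),\dots,\psi(t+n))$ takes all $2^n$ values as $t$ varies.*

*Proof.* Put $r=\lceil\log_2n\rceil$, and call $3r$ consecutive letters a *block*. Given a linear order on $\{\pm1\}^{3r}$, call a word of length $n-r$ *marked* if none of its blocks is smaller than its first block.

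A word of this length has at least $n/2$ blocks. If it is random, two of them coincide with probability at most $n^22^{-3r}\le1/n$. So for a random order it is marked with probability at most $3/n$. Fix an order with at most $3\cdot2^{n-r}/n\le3\cdot2^n/n^2$ marked words.

For a marked word $w$, define $n$ functions on $[0,1)$. The first $n-r$ are the constants $w_i$. The last $r$ are the first $r$ binary digits of the argument, written as signs. Place these functions on $n$ consecutive unit intervals, and repeat them once. This segment has at most $2n+2\cdot2^{r+1}\le10n$ jumps, counting its left end. Let $\psi$ consist of the segments of all marked words, placed side by side, and let it be constant elsewhere.

Given $y\in\{\pm1\}^n$, let $y'$ be a cyclic rotation of $y$ that begins with a smallest cyclic block. The first $n-r$ letters of $y'$ form a marked word. Reading its segment at unit steps, with the fractional part that encodes the last $r$ letters, gives $y'y'$. This word contains $y$ as $n$ consecutive letters. ∎

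**Theorem 5.1.** *For $k\ge2$ and $d\ge k\ln k$, with an absolute implied constant,*
$$V(d,k)=d\,\big(\log_2k+\log_2\log_2k+O(1)\big).$$
*The lower bound holds for all $d$.*

*Proof.* The lower bound is trivial for bounded $k$. For large $k$, Lemma 5.1 gives $\psi$ with at most $k$ jumps and $n=\log_2k+\log_2\log_2k-O(1)$. Let $\varphi(t)=\psi(\log_2t)$ for $t>0$, and extend it to $t\le0$ without a jump. The $dn$ points $2^ie_j$, where $1\le i\le n$ and $1\le j\le d$, are shattered by the vectors $v=(2^{t_1},\dots,2^{t_d})$.

For the upper bound put $x=V/(d+k)$. If $x\ge1$, then (3) gives $2^x\le2exk$. Hence $x\le\log_2k+\log_2\log_2k+O(1)$. Finally, $V=dx+kx$ and $kx=O(d)$. ∎

### 5.2 Low dimension

When $d\ln k=o(k)$, the leading term $2k$ does not depend on $d$. For random labels we can determine exactly how the dimension enters.

**Theorem 5.2.** *Fix $\varepsilon>0$. Let $N\to\infty$ and $2\le d=o(N/\ln N)$, and put $\Lambda=(d-1)\ln N$. Let $y$ be uniformly random. For every dataset $X$, with probability tending to one,*
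$$\kappa(X,y)\ge N/2-(1+\varepsilon)\sqrt{N\Lambda/2}.$$
*For standard Gaussian $X$ independent of $y$, with probability tending to one,*
$$\kappa(X,y)\le N/2-(1-\varepsilon)\sqrt{N\Lambda/2}.$$

*Proof.* View the order $\pi$ of a projection as a path through the $N$ points, and put
$$S_\pi=\sum_{ij\in\pi}y_iy_j,\qquad F=\max_\pi S_\pi=N-1-2\kappa(X,y).$$
The products $y_iy_j$ along a path are independent uniform signs. We have to compare $F$ with $\sqrt{2N\Lambda}$.

*Upper bound on $F$.* There are at most $2\binom N2^{d-1}\le e^{2\Lambda}$ orders. Sample $K=\lceil2N\Lambda\ln N\rceil$ pairs of points independently and uniformly. Two orders that disagree on at least $N/\ln N$ pairs agree on the whole sample with probability at most $e^{-4\Lambda}$. So we can fix a sample that distinguishes every two such orders.

The sample divides the orders into at most $2(eK/(d-1))^{d-1}=e^{(1+o(1))\Lambda}$ classes. Choose a representative $\pi'$ of each class. By Hoeffding's inequality, w.h.p. all representatives satisfy $S_{\pi'}\le(1+\varepsilon/2)\sqrt{2N\Lambda}$.

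Any order $\pi$ is obtained from its representative by fewer than $N/\ln N$ adjacent transpositions, each of which replaces at most two edges. So $S_\pi-S_{\pi'}$ is a difference of two sums, each of at most $2N/\ln N$ independent signs. By Hoeffding's inequality and a union bound, w.h.p. all these differences are $O(\sqrt{N\Lambda/\ln N})$. This proves the first claim.

*Almost disjoint paths.* Fix a small $\delta>0$, and put $a=N^{-1+\delta}$ and $M=\lceil e^{(1-2\delta)\Lambda}\rceil$. The unit ball of $\mathbb R^{d-1}$ contains at least $(2a)^{-(d-1)}\ge M$ points $w$ at mutual distances at least $2a$. Normalizing the vectors $(1,w)$ gives $M$ unit directions whose mutual angles have sine at least $a$. We claim that for Gaussian $X$, w.h.p. any two of their paths share at most $\delta N$ edges.

W.h.p. $\|X\|\le2\sqrt N$. Then every unit projection has all but $\delta N/4$ of its points in an interval whose length depends only on $\delta$. Hence, for a suitable $C=C(\delta)$, at most $\delta N/2$ of its gaps are longer than $C/N$. So if the paths of $z=Xv$ and $z'=Xv'$ share more than $\delta N$ edges, then at least $\delta N/2$ edges $ij$ of the first path have $|z_i'-z_j'|\le C/N$.

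Given $z$, the coordinates of $z'$ are independent normal variables with standard deviation at least $a$. Reveal them along the first path. Each edge has the above property with conditional probability at most $CN^{-\delta}$. So the probability that at least $\delta N/2$ edges have it is at most
$$2^N(CN^{-\delta})^{\delta N/2}\le e^{-N}.$$
Since $M^2=e^{o(N)}$, the claim follows.

*Lower bound on $F$.* Fix $X$ with this property. Put $\theta=\sqrt{2(\ln M)/N}$, so that $\theta\to0$ and $\theta^2N\to\infty$. Let $Z$ count those of the $M$ paths that have $S_\pi\ge\theta N$. The moderate deviation estimate for a sum of signs gives
$$\mathbb EZ=Me^{-(1+o(1))\theta^2N/2}=e^{o(\Lambda)}.$$

For two different paths, expand $e^{\theta y_iy_j}=\cosh\theta\,(1+y_iy_j\tanh\theta)$. This gives
$$\mathbb Ee^{\theta(S_\pi+S_{\pi'})}=(\cosh\theta)^{2N-2}\sum_E(\tanh\theta)^{|E|},$$
where $E$ runs over the edge sets with all degrees even in the multigraph $\pi\cup\pi'$.

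Each such $E$ is an edge-disjoint union of cycles. There are at most $\delta N$ cycles of length two, and at most $N4^j$ of length $j$. For large $N$ the expectation is therefore at most
$$\exp\Big(\theta^2N+\delta N\theta^2+N\sum_{j\ge3}(4\theta)^j\Big)\le e^{(1+2\delta)\theta^2N}.$$
By Markov's inequality, both sums reach $\theta N$ with probability at most $M^{-2+4\delta}$. Thus $\mathbb EZ^2\le\mathbb EZ+M^{4\delta}$, and
$$\mathbb P(F\ge\theta N)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge e^{-5\delta\Lambda}.$$

Changing one label changes $F$ by at most four. McDiarmid's inequality first gives $\mathbb EF\ge\theta N-\sqrt{40\delta N\Lambda}$. Since $\Lambda\to\infty$, it then gives $F\ge\mathbb EF-\sqrt{\delta N\Lambda}$ w.h.p. So $F\ge(1-O(\sqrt\delta))\sqrt{2N\Lambda}$ w.h.p., and $\delta$ was arbitrary. ∎

Solving for $N$, we see that for $2\le d=o(k/\ln k)$ the capacity is
$$2k+(2+o(1))\sqrt{(d-1)\,k\ln k}, \tag{11}$$
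and that Gaussian data attains it.

## 6 Classification theory

Theorem 3.1 with (4), together with (3) for bounded $k$, bounds $V$ from above. Theorem 5.1 and the trivial inequality $V\ge\max(d,k)+1$ bound it from below. For all $d,k\ge1$ we obtain
$$V(d,k)=\Theta\big(k+d\ln(k+1)\big).$$

For a class of VC dimension $V$ and a sample of size $N$, with probability at least $1-\delta$ the generalization error $\mathrm E$ of every classifier exceeds its training error $\mathrm E_{emp}$ by at most $C\sqrt{(V+\ln(1/\delta))/N}$ [19]. In our case this reads
$$\mathrm E\le\mathrm E_{emp}+C\sqrt{\frac{k+d\ln(k+1)+\ln(1/\delta)}N}.$$
The bound of [7] used in [2] has the complexity term $(d+k-1)\log\frac{2eNk}{d+k-1}$. Thus the logarithm multiplying $k$ can be removed, whereas a factor $\ln k$ multiplying $d$ is necessary.

Theorem 4.1 shows that this cost is incurred on ordinary data. Draw the points from any distribution on $[-1,1]^d$, add noise as in the theorem, and assign labels by coin tosses. For large $d,k$ and $N\le(1-\varepsilon)N_*$, with probability at least $1-\varepsilon$ some $k$-threshold classifier has $\mathrm E_{emp}=0$, although every classifier has $\mathrm E=\frac12$. For $N\ge(1+\varepsilon)N_*$, Theorem 3.1 makes such a perfect fit exponentially unlikely.

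## 7 Conclusions

We determined the VC dimension and the capacity of multithreshold linear classifiers up to a factor $1+o(1)$ as $k\to\infty$, uniformly over all dimensions $d\ge2$. Both are given by the entropy equation (1). When the dimension is also large, every slightly perturbed bounded dataset attains this value.

Three questions remain open. For fixed $k\ge2$ and large $d$, Theorem 5.1 gives $V(d,k)/d$ only up to an additive constant. In low dimension we know only that $V(d,k)$ lies between $2k+1$ and (11), so its second term is not determined. Finally, Theorem 4.1 proves that a suitable projection exists, but gives no efficient way of finding it.

## References

[1] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Trans. Electronic Computers*, vol. 14, 1965.

[2] W. M. Czarnecki and J. Tabor, "Multithreshold Entropy Linear Classifier," arXiv:1408.1054, 2014.

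[3] R. Takiyama, "The separating capacity of a multithreshold threshold element," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 7, 1985.

[4] S. Olafsson and Y. S. Abu-Mostafa, "The capacity of multilevel threshold functions," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 10, 1988.

[5] A. Ngom, I. Stojmenović, and J. Žunić, "On the number of multilinear partitions and the computing capacity of multiple-valued multiple-threshold perceptrons," *IEEE Trans. Neural Networks*, vol. 14, 2003.

[6] M. Anthony, "Partitioning points by parallel planes," *Discrete Mathematics*, vol. 282, 2004.

[7] M. Anthony, "Generalization error bounds for threshold decision lists," *Journal of Machine Learning Research*, vol. 5, 2004.

[8] M. Anthony, "Learning multivalued multithreshold functions," CDAM research report, London School of Economics, 2003.

[9] M. Csikós, A. Kupavskii, and N. H. Mustafa, "Optimal bounds on the VC-dimension," arXiv:1807.07924, 2018.

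[10] A. Montanari and K. Zhou, "Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks," arXiv:2206.06526, 2022.

[11] A. M. Frieze, "On the independence number of random graphs," *Discrete Mathematics*, vol. 81, 1990.

[12] C. A. Rogers, "A note on coverings," *Mathematika*, vol. 4, 1957.

[13] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Math. USSR Izvestiya*, vol. 11, 1977.

[14] T. Etzion and K. G. Paterson, "Near optimal single-track Gray codes," *IEEE Trans. Information Theory*, vol. 42, 1996.

[15] S. Schleimer, D. S. Wilkerson, and A. Aiken, "Winnowing: local algorithms for document fingerprinting," in *SIGMOD*, 2003.

[16] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete & Computational Geometry*, vol. 2, 1987.

[17] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, 1989.

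[18] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *Journal of the American Statistical Association*, vol. 62, 1967.

[19] M. Anthony and P. L. Bartlett, *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.
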